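# Worst-Case Error Bounds for the Eigenvalues of the Kernel Matrix: A Comparison with the Indicator Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

For the indicator kernel of a partition, the eigenvalues of the kernel matrix are the empirical frequencies of the cells. We show that this elementary example controls all bounded kernels with the same spectrum. The expected number of approximate eigenvalues beyond a threshold is at most a universal constant times the corresponding sum of binomial tails, once the threshold is moved by one sample point. The result holds for upper and lower deviations and for every sample size. It needs no assumptions on eigenfunctions, spectral gaps or decay. As a consequence, we determine the worst-case value of each individual eigenvalue for every prescribed spectrum, up to an additive error of order $n^{-1/2}$ in its square root. The matrix Chernoff bound can overestimate the worst-case error by an unbounded factor, even when it is given the whole spectrum.

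**Keywords:** kernel matrix, eigenvalues, indicator kernel, comparison inequalities

## 1. Introduction

The eigenvalues $l_i$ of a normalized kernel matrix approximate the eigenvalues $\lambda_i$ of the underlying integral operator. Braun (2006) derived finite sample bounds on $|l_i-\lambda_i|$ which scale with $\lambda_i$. To test them on a difficult case, he considered the *indicator kernel* (his Section 7.2), which equals one if both arguments lie in the same cell of a partition and zero otherwise. His reason was that Bernoulli variables have maximal variance, so that the squared eigenfunctions of this kernel fluctuate as much as boundedness permits.

We ask whether this example really is the worst one. *Can a bounded kernel produce substantially more outlying eigenvalues than the indicator kernel with the same spectrum?*

The variance argument does not decide this. The sample vectors of the indicator eigenfunctions are exactly orthogonal, so the eigenvalues do not interact. For a general kernel they do, and a large group of eigenvalues can displace its neighbors. Existing bounds pay for this effect with gap conditions, assumptions on the eigenfunctions, or logarithms of a dimension.

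We prove that the answer is no: the interaction costs at most a constant factor and one sample point. Bounding the eigenvalues of a kernel matrix thereby reduces to adding up binomial tails. This reduction is accurate enough to identify the worst case for every single eigenvalue and every spectrum.

The proof starts from a very large sample and deletes points one at a time. The average effect of a deletion can be bounded in terms of the current eigenvalues alone. Whenever an eigenvalue has become reasonably likely to end up beyond the threshold, we count it and remove its eigenvector.

### Overview

The results are stated in Section 2 and proved in Sections 3–5. Section 6 evaluates them on examples, Section 7 discusses earlier work, and Section 8 lists open questions. Standard auxiliary facts are collected in the Appendix.

## 2. The Main Results

We first state the comparison bound, then its consequence for single eigenvalues, and finally the matrix inequality behind both.

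### 2.1 Preliminaries

Let $\lambda=(\lambda_j)_{j\ge1}$ be non-negative and non-increasing with $\sum_j\lambda_j\le1$. Denote by $\mathcal K(\lambda)$ the class of all kernels

$$k(x,y)=\sum_j\lambda_j\psi_j(x)\psi_j(y)\qquad\text{with}\qquad k(x,x)\le1,$$

on arbitrary probability spaces $(\mathcal X,\mu)$. The $\psi_j$ are real and orthonormal in $L^2(\mu)$, and terms with $\lambda_j=0$ are omitted. A bound $k(x,x)\le K$ reduces to this case by scaling.

Given an i.i.d. sample $X_1,\dots,X_n$ from $\mu$, the kernel matrix $\mathbf K_n$ has entries $k(X_a,X_b)/n$. Its eigenvalues are $l_1\ge l_2\ge\cdots$, with $l_i=0$ for $i>n$.

The indicator kernel in $\mathcal K(\lambda)$ is $\sum_j1_{A_j}(x)1_{A_j}(y)$, where the $A_j$ are disjoint and $\mu(A_j)=\lambda_j$. Let $N_j$ be the number of sample points in $A_j$, so that

$$N_j\sim\operatorname{Binomial}(n,\lambda_j).$$

The approximate eigenvalues $l_i^*$ of this kernel are the numbers $N_j/n$ in decreasing order.

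All constants are universal unless a dependence is indicated.

### 2.2 The Basic Comparison Bound

**Theorem 1 (Basic Comparison Bound)** *There is a constant $C$ such that for all $\lambda$, all $k\in\mathcal K(\lambda)$, and all integers $n\ge1$, $r\ge0$ and $m\ge1$,*

$$\sum_{i>r}\mathrm P\{nl_i>m+1\}\le C\sum_{j>r}\mathrm P\{N_j\ge m\},\tag{1}$$

$$\sum_{i\le r}\mathrm P\{nl_i<m-1\}\le C\sum_{j\le r}\mathrm P\{N_j\le m\}.\tag{2}$$

For $r=0$, the two sums in (1) are expected numbers of large eigenvalues, for $k$ and for the indicator kernel respectively. The truncation point $r$ can be optimized for each eigenvalue.

**Corollary 2** *For all $i\ge1$,*

$$\mathrm P\{nl_i>m+1\}\le\min_{0\le r<i}\frac{C}{i-r}\sum_{j>r}\mathrm P\{N_j\ge m\},$$

$$\mathrm P\{nl_i<m-1\}\le\inf_{r\ge i}\frac{C}{r-i+1}\sum_{j\le r}\mathrm P\{N_j\le m\}.$$

*Moreover,*

$$\mathrm P\{nl_1>m+1\}\le(C+1)\,\mathrm P\{nl_1^*\ge m\},$$

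*and if $k$ has finite rank $d$, then $\mathrm P\{nl_d<m-1\}\le(C+1)\,\mathrm P\{nl_d^*\le m\}$.*

For the extreme eigenvalues, the indicator kernel is thus essentially the worst case at every confidence level.

### 2.3 The Worst-Case Error

In the interior of the spectrum, counts which cross a threshold upwards can be offset by counts which cross it downwards. The worst case arises when only one kind of crossing takes place. For integers $m\ge1$, put

$$F^+(m)=\sum_j\mathrm P\{\max(N_j,n\lambda_j)\ge m\},\qquad F^-(m)=\sum_j\mathrm P\{\min(N_j,n\lambda_j)\ge m\},$$

and define, with $\max\emptyset=0$,

$$U_i=\max\{m:F^+(m)\ge i-\tfrac12\},\qquad L_i=\max\{m:F^-(m)\ge i-\tfrac12\}.$$

These numbers depend only on $\lambda$, $n$ and $i$, and satisfy $L_i\le\lfloor n\lambda_i\rfloor\le U_i$.

**Theorem 3 (Worst-Case Error)** *There are constants $C_1,c_1>0$ with the following property. Fix $\lambda$, $n$, $i$ and $z\ge0$, and let $\delta=C_1e^{-c_1z^2}$.*

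*(a) For every $k\in\mathcal K(\lambda)$, with probability at least $1-\delta$,*

$$\sqrt{L_i}-z\le\sqrt{nl_i}\le\sqrt{U_i}+z.$$

*(b) For some $k\in\mathcal K(\lambda)$, we have $\sqrt{nl_i}\ge\sqrt{U_i}-z$ with probability at least $1-\delta$. Likewise, for some $k\in\mathcal K(\lambda)$, we have $\sqrt{nl_i}\le\sqrt{L_i}+z$ with probability at least $1-\delta$.*

At any fixed confidence, $[\sqrt{L_i},\sqrt{U_i}]$ is therefore the best interval for $\sqrt{nl_i}$ that can be derived from the spectrum and the bound on the diagonal, up to an additive constant at each end.

### 2.4 Sums of Random Matrices

Call a real symmetric matrix $\mathbf Y$ a *positive contraction* if $0\preceq\mathbf Y\preceq\mathbf I$. For a given integer $m$, let $\nu(\mathbf S)$ be the number of eigenvalues of $\mathbf S$ larger than $m+1$.

**Theorem 4 (Matrix Comparison Bound)** *Let $\mathbf S=\mathbf Y_1+\dots+\mathbf Y_n$ be a sum of i.i.d. positive contractions of size $d\times d$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\mathrm E\mathbf Y_1$, and let $N_j\sim\operatorname{Binomial}(n,\lambda_j)$. For every integer $m$,*

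$$\mathrm E\,\nu(\mathbf S)\le C\sum_{j=1}^d\mathrm P\{N_j\ge m\}.\tag{3}$$

*For every integer $m\ge3$,*

$$\mathrm E\operatorname{tr}(\mathbf S-m\mathbf I)_+^3\le6\sum_{j=1}^d\mathrm E\left[\binom{N_j-m+3}{3}1_{\{N_j\ge m\}}\right].\tag{4}$$

Here $\sum_j\lambda_j$ may exceed one. Our proof gives a very large value of $C$, which we have not tried to optimize. Inequality (4) has no unspecified constant and is better suited to numerical use.

### Overview of Sections 3–5

Section 3 shows that a hypergeometric tail probability has a non-negative fourth difference wherever it is small. Section 4 combines this fact with a trace inequality to prove Theorem 4, Theorem 1 and Corollary 2. Section 5 proves Theorem 3.

## 3. Hypergeometric Tails

Let $t\ge n$, and let $R$ be a uniformly random $n$-element subset of $\{1,\dots,t\}$. For $s\in\mathbb Z$ and a function $g$ on $\mathbb Z$, put

$$Z_s=|R\cap[1,s]|,\qquad h_t(s)=\mathrm E\,g(Z_s),\qquad H_m(s)=\mathrm P\{Z_s\ge m\}.$$

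We write $\nabla h(s)=h(s)-h(s-1)$ and $(s)_4=s(s-1)(s-2)(s-3)$.

**Lemma 5** *For $t>n$ and all $s\in\mathbb Z$,*

$$h_t(s)=h_{t-1}(s)-\frac st\nabla h_{t-1}(s).\tag{5}$$

*For $t\ge n$ and $4\le s\le t$,*

$$(s)_4\,\nabla^4h_t(s)=\mathrm E\big[(Z_s)_4\,\nabla^4g(Z_s)\big].\tag{6}$$

**Proof** We can draw $R$ by deleting a uniformly chosen element and then sampling from the remaining $t-1$ elements. For $1\le s\le t$, the deleted element lies in $[1,s]$ with probability $s/t$, which gives (5). For other $s$, both sides equal $g(0)$ or both equal $g(n)$.

For $I\subseteq\{1,2,3,4\}$, the variable $Z_s-|R\cap I|$ has the law of $Z_{s-|I|}$. Hence

$$\nabla^4h_t(s)=\mathrm E\sum_I(-1)^{|I|}g(Z_s-|R\cap I|).$$

The sum equals $\nabla^4g(Z_s)$ if $\{1,2,3,4\}\subseteq R$, and vanishes otherwise. Given $Z_s$, this inclusion has probability $(Z_s)_4/(s)_4$. ■

**Lemma 6** *There is a constant $c_0\in(0,1]$ such that for all $t\ge n$, $m\ge4$ and $s\le t$,*

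$$\nabla^4H_m(s)<0\quad\Longrightarrow\quad H_{m+1}(s)\ge c_0.$$

**Proof** The hypothesis forces $s\ge m$. Let $q(j)=\mathrm P\{Z_s=j\}$ and $w(j)=(j)_4q(j)$. By (6),

$$w(m)-3w(m+1)+3w(m+2)-w(m+3)<0.\tag{7}$$

In particular, $\mathrm P\{Z_s>m\}>0$. The support of $q$ is an interval, so if $q(m)=0$, then $H_{m+1}(s)=1$. Otherwise, $q(m)$ and $q(m+1)$ are positive, and

$$a_1=m-3,\qquad a_2=s-m,\qquad a_3=n-m,\qquad a_4=t-s-n+m+1$$

are positive integers. Let $M$ be their minimum, and let $\kappa=\sum_\ell1/a_\ell\le4/M$. Whenever $q(m+j)>0$,

$$\frac{q(m+j+1)}{q(m+j)}=\frac{(a_2-j)(a_3-j)}{(a_1+4+j)(a_4+j)}.\tag{8}$$

*The ratio at $m$.* For $j\ge0$, we have $w(m+j+1)=\rho_jw(m+j)$ with

$$\rho_j=\frac{(a_2-j)_+(a_3-j)_+}{(a_1+j)(a_4+j)}.$$

The inequality $(1-u)_+\le1/(1+u)$ for $u\ge0$ gives $\rho_1\ge\rho_0(1-\kappa)$ and $\rho_1\rho_2\le\rho_0^2/(1+3\kappa)$. Insert these estimates into (7), divide by $w(m)\rho_0^3$, and write $1/\rho_0=1+v$. The result is

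$$v^3-3\kappa v-\frac{9\kappa^2}{1+3\kappa}<0.$$

The fraction is at most $9\kappa^{3/2}$, while $v\ge3\sqrt\kappa$ would give $v^3-3\kappa v\ge18\kappa^{3/2}$. Thus $v<3\sqrt\kappa\le6/\sqrt M$, and

$$\frac{q(m)}{q(m+1)}=\Big(1+\frac4{a_1}\Big)(1+v)\le e^{10/\sqrt M}.\tag{9}$$

*The mass above $m$.* Let $0\le j\le\sqrt M-1$, so that $j/M\le1/4$. By (9), the ratio (8) is at least

$$e^{-10/\sqrt M}(1-j/M)^4\ge e^{-10/\sqrt M-5j/M}\ge e^{-15/\sqrt M}.$$

Hence $q(m+j)\ge e^{-15}q(m)$ for $1\le j\le\lfloor\sqrt M\rfloor$, and

$$\mathrm P\{Z_s>m\}\ge\tfrac12e^{-15}\sqrt M\,q(m).$$

*The remaining mass.* One of $a_1+4,a_2,a_3,a_4$ is at most $5M$. For $j\ge1$ with $q(m-j)>0$, equations (8) and (9) therefore give

$$\frac{q(m-j)}{q(m-j+1)}\le\frac{e^{10/\sqrt M}}{1+j/(5M)}.$$

Put $\beta=5e^{11}$. By convexity, $e^{11/\sqrt M}\le1+e^{11}/\sqrt M$, so this ratio is at most $e^{-1/\sqrt M}$ once $j\ge\beta\sqrt M$. Consequently, $q(m-j)\le e^{11\beta-j/\sqrt M}q(m)$ for all $j\ge0$. Summing over $j$,

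$$\mathrm P\{Z_s\le m\}\le2e^{11\beta}\sqrt M\,q(m)\le4e^{11\beta+15}\,\mathrm P\{Z_s>m\}.$$

The two probabilities add up to one, which proves the lemma. ■

We will need a lower bound at $s-2$ rather than at $s$. It is obtained by giving $g$ a second step.

**Lemma 7** *Let $m\ge4$, $A=8/c_0$, and $g=1_{[m,\infty)}+A1_{[m+1,\infty)}$. If $s\le t$ and $\nabla^4h_t(s)<0$, then $h_t(s-2)\ge1/A$.*

**Proof** Since $h_t=H_m+AH_{m+1}$, at least one of $\nabla^4H_m(s)$ and $\nabla^4H_{m+1}(s)$ is negative. In either case, Lemma 6 gives $H_{m+1}(s)\ge c_0$, so $h_t(s)\ge8$. As $h_t$ is non-negative and non-decreasing,

$$0>\nabla^4h_t(s)\ge h_t(s)-4h_t(s-1).$$

Hence $2<h_t(s-1)\le1+AH_{m+1}(s-1)$. Finally, $Z_{s-2}\ge Z_{s-1}-1$ implies

$$h_t(s-2)\ge H_m(s-2)\ge H_{m+1}(s-1)>1/A.\qquad■$$

## 4. The Basic Comparison Bound

### 4.1 Deleting One Summand

The next lemma follows from the fourth-order trace inequality of Kumar and Meka (2026, Theorem 9). We include a short direct proof of the case we need.

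**Lemma 8** *Let $f\in C^2(\mathbb R)$ have a non-negative convex second derivative. For symmetric $\mathbf S$ and a positive contraction $\mathbf Y$,*

$$\operatorname{tr}f(\mathbf S-\mathbf Y)\le\operatorname{tr}\big[(\mathbf I-\mathbf Y)f(\mathbf S)+\mathbf Yf(\mathbf S-\mathbf I)\big].$$

**Proof** Put $\mathbf W=\mathbf I-\mathbf Y$ and

$$\phi(u,v)=\operatorname{tr}[\mathbf Wf'(\mathbf S-\mathbf I+u\mathbf W+v\mathbf Y)].$$

Work in an eigenbasis of the argument of $f'$, with eigenvalues $x_a$. The divided difference $f'[x_a,x_b]$ is the mean of $f''$ between $x_a$ and $x_b$. By convexity, it is at most $(f''(x_a)+f''(x_b))/2$. The formula for the derivative of a matrix function gives

$$\partial_v\phi=\sum_af''(x_a)\mathbf W_{aa}-\sum_{a,b}f'[x_a,x_b](\mathbf W_{ab})^2\ge\sum_af''(x_a)(\mathbf W-\mathbf W^2)_{aa}\ge0.$$

Therefore,

$$\operatorname{tr}f(\mathbf S-\mathbf Y)-\operatorname{tr}f(\mathbf S-\mathbf I)=\int_0^1\phi(u,0)\,du\le\int_0^1\phi(u,u)\,du=\operatorname{tr}\big[\mathbf W(f(\mathbf S)-f(\mathbf S-\mathbf I))\big].$$

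Rearranging proves the claim. ■

Eigenvalues need not be integers, so we replace $h_t$ by a spline. Let

$$B(x)=\frac16\sum_{j=0}^4(-1)^j\binom4j(x-j)_+^3$$

be the cubic B-spline. It is non-negative, vanishes outside $(0,4)$, is at least $1/6$ on $[1,3]$, and satisfies $\sum_{s\in\mathbb Z}B(x-s)=1$.

From now on, $g$ is non-decreasing and vanishes on the non-positive integers. The same is then true of $h_t$. Define

$$f_t(x)=\sum_sh_t(s)B(x-s)=\frac16\sum_s\nabla^4h_t(s)\,(x-s)_+^3.\tag{10}$$

The properties of $B$ imply

$$\tfrac16h_t(\lfloor x\rfloor-1)\le f_t(x)\le h_t(\lfloor x\rfloor).\tag{11}$$

**Lemma 9** *Let $t>n$, and let $\mathbf Y_1,\dots,\mathbf Y_t$ be positive contractions with sum $\mathbf T$. If $\nabla^4h_{t-1}(s)\ge0$ for all integers $s<\|\mathbf T\|$, then*

$$\frac1t\sum_{a=1}^t\operatorname{tr}f_{t-1}(\mathbf T-\mathbf Y_a)\le\operatorname{tr}f_t(\mathbf T).$$

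**Proof** By (10), $f_{t-1}$ agrees on $(-\infty,\|\mathbf T\|]$ with a non-negative combination of the functions $(x-s)_+^3$. Lemma 8 therefore applies. Averaging over $a$ and using $\sum_a\mathbf Y_a=\mathbf T$, we bound the left-hand side by $\operatorname{tr}\tilde f(\mathbf T)$, where

$$\tilde f(x)=f_{t-1}(x)-\frac xt\big(f_{t-1}(x)-f_{t-1}(x-1)\big)=\sum_sB(x-s)\Big[h_{t-1}(s)-\frac xt\nabla h_{t-1}(s)\Big].$$

Only terms with $s<x$ contribute, and $\nabla h_{t-1}\ge0$. Replacing $x/t$ by $s/t$ can thus only increase the sum. By (5), this replacement gives $f_t(x)$. ■

### 4.2 Removing Eigenvectors

Eigenvalues which violate the hypothesis of Lemma 9 are discarded. Lemma 7 ensures that each of them contributes enough to $\operatorname{tr}f_t$ to pay for its removal.

**Lemma 10** *Let $4\le m\le n$, and take $g$ and $A$ from Lemma 7. Let $\mathbf Y_1,\dots,\mathbf Y_t$, $t\ge n$, be fixed positive contractions with sum $\mathbf T$, and put $\mathbf S_R=\sum_{a\in R}\mathbf Y_a$. Then*

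$$\mathrm E\,\nu(\mathbf S_R)\le6A\operatorname{tr}f_t(\mathbf T).$$

**Proof** We use induction on $t$, simultaneously for matrices of all sizes. If $t=n$, then $\mathbf S_R=\mathbf T$, and (11) gives $6f_n(x)\ge h_n(m)=1$ for $x>m+1$.

Let $t>n$. Let $s^*$ be the smallest integer $s\le t-1$ with $\nabla^4h_{t-1}(s)<0$, and put $s^*=t$ if there is none. Suppose that $\mathbf T$ has an eigenvalue $x>s^*$. Since $x\le t$, we have $s^*\le t-1$. By (11), (5) and Lemma 7,

$$6f_t(x)\ge h_t(s^*-1)\ge h_{t-1}(s^*-2)\ge1/A.\tag{12}$$

Let $p$ be the number of such eigenvalues. Denote by a prime the compression of a matrix to the span of the remaining eigenvectors of $\mathbf T$. The $\mathbf Y_a'$ are positive contractions, and $\|\mathbf T'\|\le s^*$. By Cauchy interlacing, $\nu(\mathbf S_R)\le p+\nu(\mathbf S_R')$.

Draw $R$ by first deleting a uniformly chosen index. The induction hypothesis and Lemma 9 give

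$$\mathrm E\,\nu(\mathbf S_R')\le\frac{6A}t\sum_{a=1}^t\operatorname{tr}f_{t-1}(\mathbf T'-\mathbf Y_a')\le6A\operatorname{tr}f_t(\mathbf T').$$

By (12), $p\le6A(\operatorname{tr}f_t(\mathbf T)-\operatorname{tr}f_t(\mathbf T'))$. Adding the two estimates completes the induction. ■

### 4.3 The Final Result

**Proof (of Theorem 4)** Extend the summands to an infinite i.i.d. sequence, and let $\mathbf T_t$ be the sum of its first $t$ terms. For an independent $R$, the matrix $\mathbf S_R$ has the law of $\mathbf S$.

By the law of large numbers, the eigenvalues of $\mathbf T_t/t$ converge almost surely to the $\lambda_j$. If $s/t\to\lambda_j$, then $Z_s$ converges in law to $N_j$. Since $0\le h_t\le g(n)$, inequality (11) and bounded convergence yield

$$\limsup_{t\to\infty}\mathrm E\operatorname{tr}f_t(\mathbf T_t)\le\sum_j\mathrm E\,g(N_j).\tag{13}$$

*Proof of (4).* Take $g(s)=\binom{s-m+3}3$ for $s\ge m$, and $g(s)=0$ otherwise. Then $\nabla^4g=1_{\{m\}}$, so $f_n(x)=(x-m)_+^3/6$ for $x\le n$. Also, $\nabla^4h_t(s)\ge0$ for all $s\le t$. For $s\ge4$ this follows from (6), and for $s\le3\le m$ the fourth difference equals $h_t(s)$. Repeated application of Lemma 9 gives $\mathrm E\operatorname{tr}f_n(\mathbf S_R)\le\mathrm E\operatorname{tr}f_t(\mathbf T_t)$. Now (13) proves (4).

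*Proof of (3).* The claim is trivial for $m\le0$ and for $m\ge n-1$. For $4\le m\le n-2$, Lemma 10 and (13) give it with constant $6A(1+A)$.

It remains to treat $m\in\{1,2,3\}$ with $m\le n-2$. We first show that

$$\mathrm E\,\nu(\mathbf S)\le\sum_j(n\lambda_j)^m.\tag{14}$$

For $m=1$, use $\nu(\mathbf S)\le\operatorname{tr}\mathbf S$. For $m=3$, use (4).

For $m=2$, consider the block matrix $\mathbf G=(\mathbf Y_a^{1/2}\mathbf Y_b^{1/2})_{a,b\le n}$, which has the same non-zero eigenvalues as $\mathbf S$. Let $\mathbf G_0$ be $\mathbf G$ with its diagonal blocks set to zero. Since $\mathbf G\preceq\mathbf I+\mathbf G_0$,

$$\nu(\mathbf S)\le\operatorname{tr}\mathbf G_0^2=\sum_{a\ne b}\operatorname{tr}(\mathbf Y_a\mathbf Y_b),$$

and (14) follows by independence.

Apply (14) after compressing to the eigenvectors of $\mathrm E\mathbf Y_1$ with $n\lambda_j\le1$. By interlacing, $\mathrm E\,\nu(\mathbf S)\le\sum_j\min(1,n\lambda_j)^m$. For $n\lambda_j\le1$,

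$$\mathrm P\{N_j\ge m\}\ge\binom nm\lambda_j^m(1-1/n)^{n-1}\ge\frac{(n\lambda_j)^m}{27e}.$$

By monotonicity, this probability is at least $1/(27e)$ for $n\lambda_j>1$. This proves (3). ■

**Proof (of Theorem 1)** For a finite index set $J$, let $\varphi(x)=(\sqrt{\lambda_j}\psi_j(x))_{j\in J}$. The matrices $\mathbf Y_a=\varphi(X_a)\varphi(X_a)^\top$ are positive contractions with mean $\operatorname{diag}(\lambda_j)_{j\in J}$. Their sum $\mathbf S_J$ has the same non-zero eigenvalues as $n\mathbf K_n^J$, where $\mathbf K_n^J$ is the kernel matrix built from the terms $j\in J$.

For (1), apply (3) with $J=\{r+1,\dots,d\}$ and let $d\to\infty$. Then $\mathbf K_n^J$ converges to $\mathbf E_n^r=\mathbf K_n-\mathbf K_n^{\{1,\dots,r\}}$. Since $\nu$ is lower semicontinuous, Fatou's lemma gives

$$\mathrm E\,\nu(n\mathbf E_n^r)\le C\sum_{j>r}\mathrm P\{N_j\ge m\}.$$

As $\mathbf K_n-\mathbf E_n^r$ has rank at most $r$, at most $\nu(n\mathbf E_n^r)$ indices $i>r$ satisfy $nl_i>m+1$.

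For (2), take $J=\{1,\dots,r\}$. Since $\mathbf K_n\succeq\mathbf K_n^J$, the number of $i\le r$ with $nl_i<m-1$ is at most the number of eigenvalues of $n\mathbf I-\mathbf S_J$ above $n-m+1$. Apply (3) to the matrices $\mathbf I-\mathbf Y_a$, with $n-m$ in place of $m$. ■

**Proof (of Corollary 2)** The first two bounds follow from Theorem 1 because the $l_i$ are ordered.

For the third, let $Q=\#\{j:N_j\ge m\}$ and $\tau=\mathrm EQ$. Lemma A.2 and the Cauchy–Schwarz inequality give $\mathrm P\{Q\ge1\}\ge\tau/(1+\tau)$. By (1),

$$\mathrm P\{nl_1>m+1\}\le\min(1,C\tau)\le(C+1)\frac{\tau}{1+\tau}.$$

The last bound follows in the same way with $Q=\#\{j\le d:N_j\le m\}$. ■

## 5. The Worst-Case Error

The kernels for Theorem 3(b) let the eigenvalues in a set $J\subseteq\mathbb N$ fluctuate as in the indicator kernel, and keep the others almost fixed.

Take disjoint cells $A_j$ of mass $\lambda_j$ for $j\in J$. Add a further part $A_0=\{-1,1\}^{\mathbb N}$ of mass $w=1-\sum_{j\in J}\lambda_j$, on which the coordinates $\varepsilon_j$ are independent uniform signs. Omitting zero eigenvalues, set

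$$\psi_j=1_{A_j}/\sqrt{\lambda_j}\quad(j\in J),\qquad\psi_j=\varepsilon_j1_{A_0}/\sqrt w\quad(j\notin J).$$

Since $\sum_{j\notin J}\lambda_j\le w$, this defines a kernel $k_J\in\mathcal K(\lambda)$.

Its kernel matrix is block diagonal. Up to zeros, the eigenvalues of $n\mathbf K_n$ are the counts $N_j$, $j\in J$, together with the eigenvalues of the block belonging to $A_0$. We list the latter in decreasing order as $(y_j)_{j\notin J}$, padding with zeros.

**Lemma 11** *There is a constant $C_2$ such that for $z\ge1$, with probability at least $1-4e^{-z^2}$,*

$$\sup_{j\notin J}\big|\sqrt{y_j}-\sqrt{n\lambda_j}\big|\le C_2z.$$

**Proof** We may assume $w>0$. Condition on the number $N_0$ of sample points in $A_0$. The $\sqrt{y_j}$ are the singular values of $\mathbf Z\mathbf D$, where $\mathbf Z$ is a sign matrix with $N_0$ rows and $\mathbf D=\operatorname{diag}(\sqrt{\lambda_j/w})_{j\notin J}$ has Frobenius norm at most one.

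Theorem A.3 extends to infinitely many columns, because its supremum is the increasing limit of the suprema over finitely many coordinates. Together with the min-max principle, it gives

$$\sup_{j\notin J}\big|\sqrt{y_j}-\sqrt{N_0\lambda_j/w}\big|\le C_3z$$

with probability at least $1-2e^{-z^2}$. Furthermore,

$$\big|\sqrt{N_0\lambda_j/w}-\sqrt{n\lambda_j}\big|\le\big|\sqrt{N_0}-\sqrt{nw}\big|.$$

By Lemma A.1, the right-hand side is at most $z+2$ with probability at least $1-2e^{-z^2}$. ■

**Proof (of Theorem 3)** After adjusting constants, it suffices to treat $z\ge2$ and to obtain a margin $O(z)$ with failure probability $O(e^{-z^2})$. Write

$$r(m)=\#\{j:n\lambda_j\ge m\},\qquad m^+=\lceil(\sqrt m+z)^2\rceil,\qquad m^-=\lfloor(\sqrt m-z)^2\rfloor.$$

A lower bound of the form $\sqrt m-O(z)$ is trivial if $\sqrt m<z+3$. We therefore assume $\sqrt m\ge z+3$ whenever $m^-$ is used. Both $\sqrt{m^+}$ and $\sqrt{m^-}$ then lie at a distance between $z$ and $z+1$ from $\sqrt m$.

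*(a), upper bound.* Let $m=U_i+1$ and $r=r(m)$. Then

$$F^+(m)=r+\sum_{j>r}\mathrm P\{N_j\ge m\}<i.$$

Thus $r<i$, and the sum is less than $i-r$. Corollary 2 and Lemma A.1 give $\mathrm P\{nl_i>m^++1\}\le Ce^{-z^2}$.

*(a), lower bound.* Let $m=L_i$ and $r=r(m)$. Then

$$F^-(m)=r-\sum_{j\le r}\mathrm P\{N_j<m\}>i-1.$$

Thus $r\ge i$, and the sum is less than $r-i+1$. The same two results give $\mathrm P\{nl_i<m^--2\}\le Ce^{-z^2}$.

*(b), attaining $U_i$.* Let $m=U_i$ and $r=r(m^-)$, and use $k_J$ with $J=\{j:j>r\}$. On the event of Lemma 11, $\sqrt{y_j}\ge\sqrt{m^-}-C_2z$ for all $j\le r$. This suffices if $r\ge i$.

Otherwise, let $Q=\#\{j>r:N_j\ge m^-\}$. By Lemma A.1,

$$i-\tfrac12\le F^+(m)\le r+e^{-z^2}\mathrm EQ,$$

so $\mathrm EQ\ge e^{z^2}(i-r)/2$. Lemma A.2 and Chebyshev's inequality give

$$\mathrm P\{Q<i-r\}\le4/\mathrm EQ\le8e^{-z^2}.$$

Hence $\sqrt{nl_i}\ge\sqrt{m^-}-C_2z$ with probability at least $1-12e^{-z^2}$.

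*(b), attaining $L_i$.* Let $m=L_i+1$ and $r=r(m^+)$, and use $k_J$ with $J=\{1,\dots,r\}$. On the event of Lemma 11, $\sqrt{y_j}\le\sqrt{m^+}+C_2z$ for all $j>r$. This suffices if $r<i$.

Otherwise, let $Q=\#\{j\le r:N_j<m^+\}$. By Lemma A.1,

$$i-\tfrac12>F^-(m)\ge r-e^{-z^2}\mathrm EQ,$$

so $\mathrm EQ\ge e^{z^2}(r-i+1)/2$. As before, $Q\ge r-i+1$ with probability at least $1-8e^{-z^2}$. When both events occur, at most $i-1$ eigenvalues of $n\mathbf K_n$ have a square root above $\sqrt{m^+}+C_2z$. ■

## 6. Examples

Throughout this section, $\Phi$ is the standard normal distribution function.

### 6.1 A Flat Spectrum

Let $\lambda_1=\dots=\lambda_d=1/d$ with $d\ge2$. Put $\sigma^2=(n/d)(1-1/d)$ and $\zeta_i=\Phi^{-1}(1-(i-\frac12)/d)$ for $i\le d$. As $n\to\infty$, the central limit theorem gives

$$U_i=n/d+\sigma\max(\zeta_i,0)+o(\sigma),\qquad L_i=n/d+\sigma\min(\zeta_i,0)+o(\sigma).$$

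At fixed confidence and for large $n$, the worst-case error of $nl_i$ is therefore $\sigma(|\zeta_i|+O(1))$, with a constant independent of $d$ and $i$. The factor $|\zeta_i|$ is about $\sqrt{2\log d}$ at the ends of the spectrum and is bounded in the middle.

### 6.2 Comparison with the Matrix Chernoff Bound

Now place one eigenvalue just above a flat group. Let $\lambda_2=\dots=\lambda_{d+1}=1/(2d)$, let all later eigenvalues vanish, and set

$$\sigma^2=n\lambda_2(1-\lambda_2),\qquad\zeta=\sqrt{2\log d},\qquad n\lambda_1=n\lambda_2+\zeta\sigma.$$

Take $m=\lceil n\lambda_1+z\sigma\rceil$ with $z>0$, and let $n\to\infty$. Then

$$\sum_j\mathrm P\{N_j\ge m\}\to\Phi(-z)+d\,\Phi(-\zeta-z)\le e^{-z^2/2}.$$

By Theorem 1, $nl_1\le n\lambda_1+O(\sigma)$ at fixed confidence, with a constant independent of $d$.

For comparison, consider the master bound of Tropp (2012), combined with the usual estimate $\mathrm Ee^{\theta\mathbf Y}\preceq\mathbf I+(e^\theta-1)\mathrm E\mathbf Y$. If the entire spectrum is retained, it gives the tail bound

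$$\inf_{\theta>0}e^{-\theta m}\sum_{j\le d+1}\big(1+(e^\theta-1)\lambda_j\big)^n\ \longrightarrow\ \inf_{u>0}e^{-uz}\big(e^{u^2/2}+e^{(\zeta-u)^2/2}\big).$$

The limit is at least one whenever $z\le\zeta/4$. To see this, use the first term for $u\ge\zeta/2$ and the second for $u\le\zeta/2$.

This bound thus overestimates the upper deviation by a factor of order at least $\sqrt{\log d}$. It must use one value of $\theta$ for all eigenvalues, whereas Theorem 1 charges each eigenvalue its own tail probability.

### 6.3 The Constant and the Shift

Theorem 1 fails with $C=1$. Let $k(x,y)=\cos(x-y)$ with the uniform distribution on $[0,2\pi]$. Then $\lambda_1=\lambda_2=1/2$ and

$$nl_1=\frac n2+\frac12\Big\|\sum_a(\cos2X_a,\sin2X_a)\Big\|.$$

At $m=\lceil n/2+\sqrt n/4\rceil$ and $r=0$, the two sums in (1) tend to $e^{-1/4}$ and $2\Phi(-1/2)$. Hence $C>1.26$.

Some slack in the threshold is necessary as well. Let $k(x,y)=\langle x,y\rangle$ with the uniform distribution on the unit sphere of $\mathbb R^d$, and let $n=2$. Then $nl_1>1$ almost surely, while $\sum_j\mathrm P\{N_j>1\}=1/d$.

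## 7. Related Work

Koltchinskii and Giné (2000) describe the asymptotic fluctuations of the approximate eigenvalues. The finite sample bounds of Braun (2006) were followed by sharper relative bounds, including those of Araya Valdivia (2018), Jirak and Wahl (2023), Barzilai and Shamir (2024), and Stankewitz and Wahl (2026). These use information on the eigenfunctions, such as supremum norms, moments or a local Weyl law, and in some cases spectral gaps. With such information they can be smaller than our bounds for a particular kernel. Theorem 3 determines what follows from the spectrum and a bounded diagonal alone.

The closest general tool is the matrix Chernoff method (Tropp, 2012), including its versions with intrinsic dimension (Minsker, 2017; Martinez-Taboada and Ramdas, 2026). Gittens and Tropp (2011) extend it to interior eigenvalues by compressing to a fixed subspace. Our use of the truncation point $r$ follows their argument and Braun's. The compressions in Lemma 10, in contrast, are chosen adaptively during the deletion process.

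Brailovskaya and van Handel (2024) and Tropp (2026) compare an independent sum with a Gaussian matrix. Their results exploit the full covariance structure of the summands and have error terms which depend on the dimension. Our comparison model is diagonal and depends only on the spectrum of the mean. We are not aware of an earlier bound of the form (3) for $d>1$.

For $d=1$, domination by a constant multiple of the binomial tail is due to Bentkus (2004). Cubic test functions go back to Eaton (1974) and Pinelis (1994). Bobkov, Götze and Houdré (2001) prove a scalar tail comparison by an induction which needs the one-step inequality only where the bound is below one. Lemma 10 adapts that idea to individual eigenvalues. Martingale methods for sampling without replacement go back to Serfling (1974), and Lemma 8 is a consequence of the work of Kumar and Meka (2026).

## 8. Conclusion and Outlook

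Up to a constant factor and one sample point, no bounded kernel produces more outlying eigenvalues on average than the indicator kernel with the same spectrum. For a single eigenvalue, the worst case is given by $L_i$ and $U_i$. It is attained, up to an additive constant on the square root scale, by using indicator eigenfunctions on one side of a threshold and random signs on the other.

Three questions remain open.

1. What is the best constant in Theorem 1? Our upper bound is far above the lower bound $1.26$.
2. Can the higher factorial moments of the number of outliers be compared in the same way? This would sharpen the results for interior eigenvalues at very high confidence.
3. The numbers $L_i$ and $U_i$ depend on the true spectrum. Can Theorem 3 be inverted to give confidence intervals of comparable accuracy from the sample alone?

## Appendix A. Supplementary Results

### A.1 Binomial and Multinomial Counts

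**Lemma A.1** *Let $N\sim\operatorname{Binomial}(n,p)$, let $0\le u\le v$ be integers, and put $\eta=e^{-(\sqrt v-\sqrt u)^2}$. Then*

$$\mathrm P\{N\ge v\}\le\eta\,\mathrm P\{N\ge u\}\quad\text{if }np\le u,\qquad\quad\mathrm P\{N<u\}\le\eta\,\mathrm P\{N<v\}\quad\text{if }v\le np.$$

**Proof** The cases $u=0$ and $p\in\{0,1\}$ are immediate. Otherwise, the probabilities $b(j)=\mathrm P\{N=j\}$ satisfy $b(j+1)\le\frac{np}{j+1}b(j)$ for $j\ge np$, and $b(j-1)\le\frac j{np}b(j)$ for $j\le np$.

In the first case, summation gives $\mathrm P\{N\ge j\}\le\frac uj\mathrm P\{N\ge j-1\}$ for $j>u$. In the second, it gives $\mathrm P\{N<j\}\le\frac jv\mathrm P\{N<j+1\}$ for $0\le j<v$. Iterating, we obtain the claims with the respective factors

$$\exp\Big(-\int_u^v\log\frac xu\,dx\Big)\qquad\text{and}\qquad\exp\Big(-\int_u^v\log\frac vx\,dx\Big).$$

Evaluating the integrals and using $\log y\le2(\sqrt y-1)$ shows that both are at least $(\sqrt v-\sqrt u)^2$. ■

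**Lemma A.2** *Let $(N_j)$ be the cell counts of Section 2.1, and let $m\ge1$. Let $Q=\#\{j\in J:N_j\ge m\}$, or let $J$ be finite and $Q=\#\{j\in J:N_j<m\}$. Then $\operatorname{Var}Q\le\mathrm EQ$.*

**Proof** For $j\ne j'$, the conditional law of $N_{j'}$ given $N_j$ is binomial with $n-N_j$ trials, and hence stochastically decreasing in $N_j$. The indicators which make up $Q$ therefore have non-positive covariances. ■

### A.2 Random Sign Matrices

**Theorem A.3** (Liaw et al., 2017) *Let $\mathbf Z$ be an $N\times d$ matrix of independent uniform signs, and let $\mathbf D$ be a $d\times d$ matrix of Frobenius norm at most one. For $z\ge1$, with probability at least $1-2e^{-z^2}$,*

$$\sup_{\|u\|\le1}\Big|\|\mathbf Z\mathbf Du\|-\sqrt N\,\|\mathbf Du\|\Big|\le C_3z.$$

This is their matrix deviation inequality for the set $\{\mathbf Du:\|u\|\le1\}$, whose radius and Gaussian width are at most one.
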